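# MIMIC: Adaptive Intervention Values Cut the Sample Complexity of Causal Learning from $p^{1/2}$ to $p^{1/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples are needed to recover the DAG and all edge weights of a linear-Gaussian causal model on $p$ nodes, to accuracy $\epsilon$ and confidence $1-\delta$, and how many of them adaptivity can save. We assume no faithfulness, sparsity or bound on the condition number. With single-node interventions the minimax answer is $\Theta(p\epsilon^{-2}\log(p/\delta))$, and a fixed design attains it. With unrestricted interventions, the coefficient of $\epsilon^{-2}\log(1/\delta)$ is $\widetilde\Theta(p^{1/2})$ for fixed designs. It falls to $\widetilde\Theta(p^{1/3})$ when the learner adapts the assigned values, even though the targets are drawn in advance. We determine both rates for every intervention size and attain them in polynomial time. When weak edges are allowed, adapting only the targets leaves the exponent at $1/2$, and no algorithm has exponent below $1/9$.

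## 1 Introduction

Interventions are expensive, and active causal learning rests on the premise that choosing them from past data saves samples. Xu & Zhang (2026) gave this premise a precise setting. A learner with no initial data must return the graph and the edge weights of a linear-Gaussian structural equation model (SEM) at a prescribed confidence. Their algorithm FOCUS beats random interventions in simulations with up to seven nodes. For larger systems two questions arise: **how does the number of samples grow with the number of variables, and can an adaptive learner achieve slower growth than every fixed design?**

The guarantee for FOCUS does not answer them. It is asymptotic in $\delta$, it exceeds the accompanying lower bound by a factor of at least $(pA_{\max})^{2p}$, and the implementation enumerates all $p!$ orders. One obstacle is that variances can be exponential in $p$. Another is that the children of a node can reproduce its value almost exactly, which makes its direct effects hard to separate from theirs.

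We answer both questions in the same model class, allowing up to $k$ targets per experiment. Our algorithm, MIMIC, draws its targets at random. It assigns them values that imitate the direct effects of the nodes whose outgoing weights are still uncertain.

**Contributions.** **1) A polynomial gain from adaptivity.** With $m=p-k$, the minimax coefficient of $\epsilon^{-2}\log(1/\delta)$ is $\widetilde\Theta(p^{1/2}+m)$ for fixed designs and $\widetilde\Theta(p^{1/3}+m^2/p)$ with adaptive values. **2) The single-node problem.** Its minimax sample complexity is $\Theta(p\epsilon^{-2}\log(p/\delta))$, with or without adaptivity. **3) Limits for all algorithms.** When weak edges are allowed, the coefficient stays $\widetilde\Theta(p)$ for every $k\le0.99p$, and it is $\widetilde\Omega(p^{1/9})$ even for $k=p$. **4) Efficient procedures.** All upper bounds are non-asymptotic and are achieved in polynomial time.

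## 2 Related Work

**Non-adaptive causal discovery.** Classical results count experiments and treat each interventional distribution as known (Eberhardt et al., 2005; Shanmugam et al., 2015). We borrow their separating systems. Acharya et al. (2018) use random covering interventions to learn discrete models on a known graph of bounded in-degree. They show that adaptivity does not reduce the number of interventions there, and they list efficient learning of SEMs as an open problem. Our random targets resemble theirs, but need not cover any parent set. Bello & Honorio (2018) recover causal graphs in polynomial time by detecting mean shifts. Their sample size scales with the largest marginal variance, which can be exponential in our class. Our ordering step combines such shifts with the top-down use of residuals in Chen et al. (2019).

**Adaptive causal discovery.** Adaptivity can reduce the number of noiseless experiments (Hu et al., 2014; Choo & Shiragur, 2023). Tigas et al. (2022) choose both targets and values by Bayesian design and report empirical gains. The closest work is Xu & Zhang (2026), whose model class and success criterion we adopt. Our phases refocus on unresolved parameters, as in the linear bandit algorithm of Fiez et al. (2019). The upper bounds use the small-ball method (Koltchinskii & Mendelson, 2015), and the hard instances encode the randomized Kaczmarz iteration (Strohmer & Vershynin, 2009) in a DAG. We know of no earlier polynomial gap between adaptive and fixed designs in the minimax sample complexity of this class.

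## 3 Problem Formulation

**Notation.** We write $|v|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$, $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise norms. The projection onto the coordinates in $S$ is $\Pi_S$, and $v_S=\Pi_Sv$. The matrix $A_K$ consists of the columns of $A$ in $K$. The constants $c,C,p_0>0$ depend only on $A_{\max},\sigma_{\min},\sigma_{\max}$, and $c,C$ may change between occurrences. A tilde on $\Theta$ or $\Omega$ hides powers of $\log p$.

### 3.1 Linear Gaussian Causal Model and Interventions

Let $X=AX+e\in\mathbb R^p$, where $p\ge2$ and the $e_j\sim\mathcal N(0,\sigma_j^2)$ are independent. The nonzero entries $A_{j\ell}$ are the edges $\ell\to j$ of a DAG.

**Assumption 3.1 (Bounded parameter class).** The class $\Theta$ consists of all such models with $\beta\le|A_{j\ell}|\le A_{\max}$ on every edge and $\sigma_{\min}\le\sigma_j\le\sigma_{\max}$. The bounds are known, with $0<\beta\le1/2$, $A_{\max}\ge3/2$ and $\sigma_{\min}>0$.

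An action is a set $I$ of at most $k$ *targets* together with values $z\in[-1,1]^p$. It sets $X_i=z_i$ for $i\in I$ and returns one sample. The nodes in $F=[p]\setminus I$ are *free* and keep their equations. Thus $|F|\ge m=p-k$. After rescaling, $k=1$ is the setting of Xu & Zhang with a common symmetric intervention interval.

### 3.2 Fixed-Confidence Learning and Forms of Adaptivity

**Definition 3.2 (Xu & Zhang, 2026).** Let $0<\epsilon\le\beta/2$. An algorithm with stopping time $\tau$ is *$(\epsilon,\delta)$-correct* if, under every model in $\Theta$, with probability at least $1-\delta$ it stops and returns the true DAG and a matrix with $\|\widehat A-A\|_{\max}<\epsilon$.

We take $\delta\le1/10$ and compare four classes of algorithms. All four may stop adaptively.

- **fix:** the sequence of actions is drawn before any data are seen.
- **val:** the target sets are drawn in advance, and the values may depend on past data.
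- **tar:** the target sets may depend on past data, and the values are fresh uniform signs.
- **full:** there is no restriction.

For each class, $N_\bullet$ is the infimum of $\sup_{\theta\in\Theta}\mathbb E_\theta[\tau]$ over its $(\epsilon,\delta)$-correct algorithms.

### 3.3 Fundamental Information-Theoretic Limits

**Theorem 3.3 (Minimax lower bounds).** Let $p\ge p_0$, $1\le k\le p$ and $\mathcal L=\epsilon^{-2}\log(1/\delta)$. Then

- (a) $N_{\rm full}\ge c\min\{p,p^2/k^2\}\,\epsilon^{-2}\log(p/\delta)$;
- (b) $N_{\rm fix}\ge c\,(p^{1/2}+m/\log p)\,\mathcal L$;
- (c) $N_{\rm val}\ge c\,(p^{1/3}+m^2/p)\,\mathcal L/\log p$.

If $\beta\le p^{-4}$, then also

- (d) $N_{\rm tar}\ge c\,p^{1/2}\mathcal L/\log p$;
- (e) $N_{\rm full}\ge c\,(p^{1/9}+m^9/p^8)\,\mathcal L/\log^3p$.

The instances for (b)–(e) repair themselves. A chain of mediators maintains a linear copy of the source nodes, and each free mediator corrects damage done by earlier interventions. Downstream nodes then depend on nearly collinear regressors.

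## 4 MIMIC: Causal Learning with Adaptive Values

### 4.1 Recovering a Topological Order

We build the order from the top. A node is accepted next if its residual on the nodes already placed is small and does not respond to interventions on the remaining nodes. The first condition makes the second testable at unit scale, whatever the marginal variances are.

**Proposition 4.1 (Ordering).** A fixed design with sign values finds a topological order in polynomial time with probability at least $1-\delta$. It uses $Cp\beta^{-2}\log(p/\delta)$ samples for any $k\ge1$, and $C(p+\beta^{-2}\log(p/\delta))\log p$ samples if $k\ge\lceil p/2\rceil$.

### 4.2 Two Random Designs

In both designs, each node is free independently with probability $q$, and $z$ is independent of $F$. We write $H=n_0^{-1}\sum_tX_tX_t^{\mathsf T}$ for the Gram matrix of $n_0$ independent samples. In the *sign design*, $z$ is uniform on $\{\pm1\}^p$.

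**Lemma 4.2 (Sign design).** Let $0<q\le1$, $n_0=\lceil Cp\rceil$ and $\kappa=C(1+q^2p)$. With probability at least $1/2$, we have $H\succeq\Pi_\ell/\kappa$ for every $\ell$.

A node's equation is visible in a fraction $q$ of the samples, so the cost of a design is proportional to $\kappa/q$. For signs this is smallest at $q=p^{-1/2}$.

The *mimic design* depends on a nonempty set $K$ of columns and a pilot estimate $\widetilde A$. With probability $1/2$ it uses signs. Otherwise it uses
$$z=\operatorname{clip}_{[-1,1]}\big(\widetilde A_Kg/\nu\big),\qquad g\sim\mathcal N(0,\mathrm{Id}_{|K|}),\qquad \nu=4A_{\max}\sqrt{|K|\log p}.$$

**Lemma 4.3 (Mimic design).** Let $p\ge p_0$, $p^{-1/3}\le q\le1/2$, $\|\widetilde A\|_{\max}\le A_{\max}$ and $\|\widetilde A-A\|_{\max}\le p^{-1/2}$. Let $n_0=\lceil Cq^{-2}p\log p\rceil$ and $\kappa=Cq^3p\log p$. Then at least half of the columns $\ell\in K$ satisfy $\mathbb P(H\succeq\Pi_\ell/\kappa)\ge1/2$.

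This is the central lemma. The free nodes can spoil only $O(qp)$ directions of $H$. Up to a logarithm, the mimic values limit the cost of each spoiled direction to $q^2|K|$. The average cost over $K$ is therefore $q^3p$, which permits $q=p^{-1/3}$.

### 4.3 Stopping Rule and the Complete Algorithm

Fix an order, a design with parameters $(q,n_0,\kappa)$, and a level $\Lambda$. The routine **Collect** draws
$$B=\lceil6\kappa\Lambda/n_0+18\log(10p^2)\rceil$$
independent batches of $\lceil2n_0/q\rceil$ actions. A batch containing a target set larger than $k$ is replaced by passive rounds. All actions are then performed.

Each $X_j$ is regressed on its predecessors by least squares, using the rounds in which $j$ is free. Let $G_j$ be the unnormalized Gram matrix of this regression. Entries of $\widehat A$ that the order excludes are set to zero. Column $\ell$ is *certified* if $G_j\succeq\Lambda\Pi_\ell$ for all $j$ after $\ell$.

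> **Algorithm 1 (MIMIC).** Set $K=[p]$. In phase $t=1,2,\dots$, put $\delta_t=\delta/(4t^2)$ and use fresh samples in every step.
>
> 1. Find an order by Proposition 4.1 with error probability $\delta_t$.
> 2. Run Collect with the sign design, $q=\max\{p^{-1/2},2m/p\}$ and $\Lambda=2\sigma_{\max}^2p\log(20p^2)$. Clip the estimate to $[-A_{\max},A_{\max}]$ to obtain $\widetilde A$.
> 3. Run Collect with the mimic design, $q=\max\{p^{-1/3},2m/p\}$ and $\Lambda=2\sigma_{\max}^2\epsilon^{-2}\log(2p^2/\delta_t)$.
> 4. Store the columns of $K$ certified in Step 3 and remove them from $K$.
> 5. If $K$ is empty, set stored entries of magnitude below $\epsilon$ to zero, and return the matrix and its support.

The *fixed version* omits Step 2. In Step 3 it uses the sign design with $q=\max\{p^{-1/2},2m/p\}$. If $m>p/4$ or $p<p_0$, both versions run the fixed version with $q=1$ and single-node ordering.

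## 5 Theoretical Guarantees

**Theorem 5.1 (Fixed-confidence correctness).** Both versions are $(\epsilon,\delta)$-correct and use a number of arithmetic operations polynomial in $p$ and $\tau$. MIMIC belongs to **val**, and its fixed version belongs to **fix** and **tar**.

**Theorem 5.2 (Expected stopping time).** For every $\theta\in\Theta$ and $1\le k\le p$, MIMIC satisfies
$$\mathbb E_\theta[\tau]\le C\Big(p^{1/3}+\frac{m^2}p\Big)\frac{\log^2p\,\log(p/\delta)}{\epsilon^2}+Cp^2\log^3p,$$
and its fixed version satisfies
$$\mathbb E_\theta[\tau]\le C(p^{1/2}+m)\frac{\log(p/\delta)}{\epsilon^2}+\frac{Cp^2\log p}{p^{1/2}+m}.$$

**Remark 5.3 (Comparison with the lower bounds).** For $k\le\sqrt p$, all four classes have complexity $\Theta(p\epsilon^{-2}\log(p/\delta))$, at every admissible $\epsilon$ and $\delta$. For general $k$, the additive terms are absorbed once $\mathcal L\ge p^{5/3}$. Then
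$$N_{\rm fix}=\widetilde\Theta(p^{1/2}+m)\,\mathcal L,\qquad N_{\rm val}=\widetilde\Theta(p^{1/3}+m^2/p)\,\mathcal L.$$
The ratio is polynomial in $p$ whenever $m\le p^{1-\Omega(1)}$, and reaches $\widetilde\Theta(p^{1/3})$ at $m=p^{2/3}$. The table gives $N_\bullet/\mathcal L$ up to logarithms. A dagger marks entries whose lower bound assumes $\beta\le p^{-4}$.

| Targets per experiment | fix | tar | val | full |
|---|---|---|---|---|
| $k\le\sqrt p$ | $p$ | $p$ | $p$ | $p$ |
| $k\le0.99p$ | $p$ | $p$ † | $p$ | $p$ † |
| $k=p$ | $p^{1/2}$ | $p^{1/2}$ † | $p^{1/3}$ | between $p^{1/9}$ † and $p^{1/3}$ |

**Remark 5.4 (Graph recovery alone).** With $\epsilon=\beta/2$, bounds (a)–(c) hold even if only the DAG is required; see Appendix B. The separation therefore applies to structure learning as well.

## 6 Conclusion

In the worst case, adaptivity saves only a constant factor under single-node interventions. It saves a polynomial factor when almost all nodes can be targeted, and choosing the values is enough to obtain that saving.

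We have not determined the exponent for learners that adapt both targets and values; with weak edges it lies in $[1/9,1/3]$. We also do not know whether (d) and (e) hold for constant $\beta$, or whether the additive terms in Theorem 5.2 are optimal for large $k$.

## Appendix

**Standard tools.**

**(VC)** The sets $\{x:|v^{\mathsf T}x|>s\}$ in $\mathbb R^p$ have VC dimension $O(p)$. For $n\ge p$ i.i.d. samples, with probability at least $1-\eta$, all these sets satisfy (Boucheron et al., 2005)
$$|\widehat P-P|\le C\sqrt{\frac{p+\log(1/\eta)}n},\qquad \widehat P\ge\frac P2-C\,\frac{p\log n+\log(1/\eta)}n.$$

**(PZ)** If $\mathbb EY^4\le3(\mathbb EY^2)^2$, then $\mathbb P(Y^2\ge\mathbb EY^2/2)\ge1/12$ by the Paley–Zygmund inequality. The hypothesis holds for linear combinations of independent centered Gaussians and signs. It also holds for the norm of an orthogonal projection of a sign vector, and for a linear function of a uniform point on a sphere.

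**(DKW)** The empirical law of $n$ i.i.d. real samples is within Kolmogorov distance $\gamma$ of the true law, except with probability $2e^{-2n\gamma^2}$ (Massart, 1990).

**(Ball)** If $y$ is uniform on $[-1,1]^r$ and $|x|=1$, then $x^{\mathsf T}y$ has density at most $1$ (Ball, 1986).

**(HW)** For such $y$, the probability that $y^{\mathsf T}Qy$ deviates from its mean by more than $x$ is at most $2\exp(-c\min\{x^2/\|Q\|_{\mathrm F}^2,\,x/\|Q\|\})$ (Rudelson & Vershynin, 2013).

## A Proof of Proposition 4.1

**Design.** For each ordered pair $i\ne j$ we need a target set $I(i,j)$ that contains $i$ and not $j$. For the first bound, take $I(i,j)=\{i\}$.

For the second bound, label the nodes by distinct words of $\lceil\log_2p\rceil$ bits, using complementary pairs and at most one further word. Take all sets defined by fixing one bit. There are $2\lceil\log_2p\rceil$ of them, each of size at most $\lceil p/2\rceil$.

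For each set, draw $C\beta^{-2}\log(p/\delta)$ test samples and $C(p+\log(p/\delta))$ training samples with sign values. In the singleton case, one passive training sample of that size is shared by all sets. This gives the stated sample sizes.

**Procedure.** Put $R_0=5\sigma_{\max}$ and $\gamma=\beta/(20(R_0+\beta))$. Let $S$ be the set of nodes already placed. For distinct $i,j\notin S$, regress $X_j$ on $X_S$ in the training sample of $I(i,j)$, and let $R=X_j-\widehat b^{\mathsf T}X_S$. Let $\mu_\pm$ be the law of $R$ under $I(i,j)$ given $z_i=\pm1$, and let $\widehat\mu_\pm$ be its empirical version on the test sample.

Node $j$ *passes* if, for every such $i$, we have $\widehat\mu_+([-R_0,R_0])\ge1/2$ and the Kolmogorov distance between $\widehat\mu_+$ and $\widehat\mu_-$ is at most $2\gamma$. Append the smallest passing node, or any remaining node if none passes.

**Analysis.** Consider the deterministic order that always appends the smallest node whose parents are placed. Take a union bound over its prefixes $S$ and all pairs $i,j$. With probability at least $1-\delta$:

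- every $\widehat\mu_\pm$ is within $\gamma$ of $\mu_\pm$, by (DKW);
- the first bound in (VC) is at most $0.1$ on every training sample;
- the mean square of each $e_j$ on every training sample is at most $2\sigma_{\max}^2$.

On this event we show that $j$ passes exactly when all its parents are in $S$. The procedure then follows the deterministic order.

Suppose all parents of $j$ are in $S$. Neither $j$ nor a node of $S$ descends from $i$. Hence $\mu_+=\mu_-$, and both equal the law of $R$ under the training distribution. Least squares gives a training mean square of $R$ of at most $2\sigma_{\max}^2$, so $|R|>R_0$ on at most $8\%$ of the training sample. Thus $\mu_+([-R_0,R_0])\ge0.8$. Since $\gamma\le0.05$, node $j$ passes.

Otherwise, let $i$ be the last parent of $j$ outside $S$ in a topological order. No node of $S$ and no other parent of $j$ descends from $i$. Hence $R-A_{ji}z_i$ is independent of $z_i$, and $\mu_-$ is a translate of $\mu_+$ by at least $2\beta$.

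If $j$ passed, then $\mu_+([-R_0,R_0])\ge0.3$. Some half-open interval of length $2\beta$ would have mass at least $0.3\beta/(R_0+\beta)=6\gamma$. The distance between $\mu_+$ and $\mu_-$ would then be at least $6\gamma$, whereas passing forces it to be at most $4\gamma$. ∎

## B Proof of Theorem 3.3

### B.1 Change of measure and proof of (a)

All noise variances in this appendix equal $\sigma_{\min}^2$. Suppose $\lambda$ is obtained from $\theta$ by adding $2\epsilon s$ to the equation of node $j$, where $s$ is a linear function of earlier nodes with some coefficient equal to $1$. No output is correct for both models. Under any action, their KL divergence in either direction is
$$2\epsilon^2\sigma_{\min}^{-2}\,\mathbf 1\{j\in F\}\,\mathbb Es^2.$$

We use the usual argument (Kaufmann et al., 2016) with a fixed horizon. Let a correct algorithm have worst-case expected stopping time $N$. Run it for $\lfloor4N\rfloor$ rounds, continuing with actions of its class after it stops.

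The event that it has stopped with an answer correct for $\theta$ has probability at least $0.65$ under $\theta$ and at most $\delta$ under $\lambda$. By the chain rule and data processing, the total divergence is at least $0.65\log(1/\delta)-\log2\ge\frac13\log(1/\delta)$. We may average over a random choice of $(\theta,\lambda)$. Therefore
$$\mathcal I:=\mathbb E_\theta[\mathbf 1\{j\in F\}s^2]\le1/T\text{ in every round}\quad\Longrightarrow\quad N\ge cT\mathcal L.\tag{1}$$

For (a), let $n=\lfloor(p-1)/2\rfloor$. Take a source $X_0$ with $n$ children, and $n$ sinks that each have these $n+1$ nodes as parents. All weights are $1$. Put $s=\frac1n\sum_i(X_0-X_i)$, summing over the children. A free child contributes $-e_i/n$ and a targeted child contributes $(X_0-z_i)/n$. Hence $\mathbb Es^2\le C(1/p+k^2/p^2)$ under every action.

Let $\lambda_j$ add $2\epsilon s$ to sink $j$. The events that the algorithm answers correctly for $\lambda_j$ are disjoint, and each is an error under $\theta$. One of them therefore has $\theta$-probability at most $\delta/n$. The argument above, with the two models exchanged, gives $CN\epsilon^2(1/p+k^2/p^2)\ge\log(n/\delta)$.

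### B.2 Self-repairing chains

Take $r$ sources with value vector $s_0$, and vectors $y_1,\dots,y_n\in[-1,1]^r$. Define $n$ mediators by
$$X_i=y_i^{\mathsf T}s_{i-1}+e_i,\qquad s_i=s_{i-1}-y_iX_i/r.\tag{2}$$
The states $s_i$ are linear functions of the nodes, not additional nodes. Mediator $i$ has weight $y_{i\ell}$ on source $\ell$ and weight $-y_i^{\mathsf T}y_{i'}/r$ on mediator $i'<i$. A sink, numbered $n+1$, has weight $1$ on every source and mediator. Any remaining nodes are isolated.

The alternative $(j,\ell)$ adds $2\epsilon(s_{j-1})_\ell$ to node $j$. It changes one weight by $2\epsilon$ and the others by at most $2\epsilon/r$. We always choose $\ell$ uniformly, so
$$\mathcal I=\mathbb E\big[\mathbf 1\{j\in F\}\,|s_{j-1}|^2\big]/r.$$

### B.3 Proof of (b) and (c)

Given $L\le p/4$, let $r\asymp p/L$ be the largest power of two with $r(L+1)<p$. Let $h_1,\dots,h_r$ be the rows of a Hadamard matrix whose columns are multiplied by independent signs. Split $n=rL$ mediators into $r$ consecutive blocks. In block $a$, put $y_i=\varsigma_ih_a$ with independent signs $\varsigma_i$. Finally, label the $p$ nodes by a uniform permutation.

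All weights lie in $\{0,\pm1\}$. We take $j$ to be the sink, so the alternatives also lie in $\Theta$.

Put $S_a=h_a^{\mathsf T}s_n$, so that $|s_n|^2=\sum_aS_a^2/r$. By (2), only block $a$ changes $h_a^{\mathsf T}s$. A free node resets it to $-\varsigma_ie_i$, and a target subtracts $\varsigma_iz_i$.

Let $D_a$ be the number of consecutive targets at the end of block $a$, and call the block *dead* if $D_a=L$. Then
$$S_a=J_a-\sum_{\text{last }D_a\text{ nodes}}\varsigma_iz_i,$$
where $J_a=h_a^{\mathsf T}s_0$ if the block is dead, and $J_a$ is a single noise term otherwise.

In both classes the target set is independent of the labeling. Condition on $|F|=qp$, where $q\ge m/p$. The sink is free with probability $q$. Given this, the other $qp-1$ free nodes are uniformly placed, so $\mathbb P(D_a\ge x)\le2e^{-qx/2}$ for $x\le L$. It follows that
$$\mathbb ED_a\le C/q,\qquad\mathbb ED_a^2\le C\min\{q^{-2},L/q\},\qquad\mathbb P(a\text{ is dead})\le2e^{-qL/2}.$$

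*Fixed designs.* The action is independent of all the signs. Given the labeling and the action, the sum in $S_a$ has second moment at most $D_a$, and $\mathbb E(h_a^{\mathsf T}s_0)^2\le Cr$. Hence
$$\mathcal I\le C\big(1/r+qe^{-qL/2}\big).$$
The choice $L=\lceil\sqrt p\rceil$ gives $\mathcal I\le Cp^{-1/2}$. If $m\ge\sqrt p$, the choice $L=\lceil4(p/m)\log p\rceil$ gives $\mathcal I\le C\log p/m$. Now (1) proves (b).

*Adaptive values.* For any values, the sum in $S_a$ has magnitude at most $D_a$. Also $\sum_a(h_a^{\mathsf T}s_0)^2=r|s_0|^2$, whose mean is at most $Cr^2$ under any action. Hence
$$\mathcal I\le C\min\{1/q,L\}/r+Cq\min\{1,re^{-qL/2}\}.$$
The second term is at most $C\log p/L$. The choice $L=\lceil p^{1/3}\rceil$ therefore gives $\mathcal I\le Cp^{-1/3}\log p$. If $m\ge p^{2/3}$, the choice $L=\lceil4(p/m)\log p\rceil$ gives $\mathcal I\le Cp\log p/m^2$. This proves (c).

For Remark 5.4, delete the edges from sources to sinks here and in B.1, and take $2\epsilon=\beta$. The divergences are unchanged, and each alternative now has a different graph.

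### B.4 Proof of (d) and (e)

Let $\sqrt p\le r\le p/4$ and $n=p-r-1$. Draw the $y_i$ independently and uniformly from $[-1,1]^r$.

With probability $1-o(1)$, every $|y_i|\ge1$. By (Ball) and a union bound, all mediator weights then have magnitude at least $2\beta$, except with probability $O(\beta p^3)=o(1)$. On this event the model and all its alternatives lie in $\Theta$.

Put $u_i=y_i/\sqrt r$. Let $\Phi_{ab}$ be the product of the contractions $\mathrm{Id}-u_iu_i^{\mathsf T}$ over the free $i\in(a,b]$, with later factors on the left. Let $W_{ab}$ have columns $\Phi_{ib}u_i$ for $i\in(a,b]$. Write $\xi_i=e_i$ for free nodes and $\xi_i=z_i$ for targets. Then (2) gives
$$s_b=\Phi_{ab}s_a-r^{-1/2}W_{ab}\,\xi_{(a,b]}.\tag{3}$$

**Lemma B.1.** With probability $1-o(1)$, the following hold for all $F$ and all $a<b$.

1. $\|W_{ab}\|^2\le C(1+(b-a)/r)$.
2. $\|\Phi_{ab}\|^2\le4p^{-3}$ if $(a,b]$ contains $d_1=\lceil C(p^2r\log p)^{1/3}\rceil$ free nodes.
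3. $\|\Phi_{ab}\|_{\mathrm F}^2\le C\log p$ if $(a,b]$ contains $d_2=\lceil12r\log p\rceil$ free nodes.

*Proof.* (1) Fix $F,a,b$ and a unit vector $x$. The vector $\Phi_{ib}^{\mathsf T}x$ has norm at most $1$ and depends only on the $y_{i'}$ with $i'>i$. Given these, $x^{\mathsf T}\Phi_{ib}y_i$ is $1$-sub-Gaussian, so $\exp((x^{\mathsf T}\Phi_{ib}y_i)^2/4)$ has mean at most $\sqrt2$. Thus
$$\mathbb P\big(r|W_{ab}^{\mathsf T}x|^2\ge h\big)\le2^{(b-a)/2}e^{-h/4}.$$
Take $h=C(b-a+r)$. A union bound over $2^{b-a}$ patterns, $p^2$ intervals and a $\frac12$-net of size $5^r$ proves the claim.

(2) Fix $d=d_1$ mediators, their product $\Phi$, and a unit vector $x$. Each step multiplies the squared norm of the current vector by at most $\exp(-(y_i^{\mathsf T}\hat x)^2/r)$, where $\hat x$ is its direction. By (Ball), $\mathbb E\exp(-\alpha(y_i^{\mathsf T}\hat x)^2)\le\sqrt{\pi/\alpha}$. With $\alpha=\pi(\mathrm e^2p/d)^2$ we obtain
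$$\mathbb E|\Phi x|^{2\alpha r}\le\big(d/(\mathrm e^2p)\big)^d.$$
Apply Markov's inequality to the event $|\Phi x|^2\ge p^{-3}$. Summing over the net and at most $(\mathrm ep/d)^d$ subsets gives failure probability at most $5^rp^{3\alpha r}\mathrm e^{-d}$. This is $o(1)$ when the constant in $d_1$ is large.

(3) Fix $d=d_2$ mediators and let $\Phi$ be the running product. Each step lowers $\|\Phi\|_{\mathrm F}^2$ by at least $|\Phi^{\mathsf T}y_i|^2/r$, and $\mathbb E|\Phi^{\mathsf T}y_i|^2=\|\Phi\|_{\mathrm F}^2/3$. Call the step *slow* if $\|\Phi\|_{\mathrm F}^2\ge C\log p$ and $|\Phi^{\mathsf T}y_i|^2<\|\Phi\|_{\mathrm F}^2/6$.

Since $\|\Phi\|\le1$, (HW) bounds the conditional probability of a slow step by $p^{-4}$. The probability that some subset has $d/2$ or more slow steps is thus at most $p^d2^dp^{-2d}=o(1)$. Otherwise, if $\|\Phi\|_{\mathrm F}^2$ stayed above $C\log p$, it would end below $r(1-\frac1{6r})^{d/2}<1$, a contradiction. ∎

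Fix vectors $y_i$ with all these properties, and let $d$ be $d_1$ or $d_2$. Call $b$ *early* if $(0,b]$ has fewer than $d$ free nodes, and in that case put $a=0$. Otherwise let $(a,b]$ be the shortest interval ending at $b$ with $d$ free nodes. Put $\Delta_b=b-a$.

At most $d$ free mediators $j$ have $j-1$ early. Each position lies in the interval of $j-1$ for at most $d+1$ free mediators $j$. Summing over free mediators therefore gives
$$\sum_j\Delta_{j-1}\le(d+1)p.\tag{4}$$

*Proof of (d).* Take $r=\lceil\sqrt p\rceil$ and $d=d_2$. Given $F$, the coordinates of $s_0$ and $\xi$ are independent and centered, with bounded variance. By (3) and part 1, $\mathbb Es_as_a^{\mathsf T}\preceq C(1+p/r^2)\mathrm{Id}\preceq C\,\mathrm{Id}$. The columns of $W_{ab}$ have norm at most $1$, so (3) and part 3 give
$$\mathbb E|s_b|^2\le C\big(\log p+r\mathbf 1\{b\text{ early}\}+\Delta_b/r\big).$$
Choose $j$ uniformly among the mediators. By (4),
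$$\mathcal I\le C\,\frac{p\log p+dr+dp/r}{nr}\le Cp^{-1/2}\log p.$$

*Proof of (e).* Take $d=d_1$. Under any action, $\mathbb E|s_a|^2\le Cp^2$ and $\mathbb E|\xi_{(a,b]}|^2\le C\Delta_b$. By (3) and parts 1 and 2,
$$\mathbb E|s_b|^2\le C\big(1+r\mathbf 1\{b\text{ early}\}+\Delta_b^2/r^2\big).$$
First take $r=\lceil p^{2/3}\rceil$ and $j$ uniform among the mediators. Using (4) and $\Delta_b\le p$,
$$\mathcal I\le C\,\frac{p+dr+dp^2/r^2}{nr}\le\frac{Cd}p\le Cp^{-1/9}\log^{1/3}p.$$
If $m\ge p^{8/9}$, we may instead take $r=\lfloor cm^3/(p^2\log p)\rfloor$, with $c$ so small that $d+r+1\le m$. Every action then leaves at least $d$ mediators free, so $n$ is never early. Taking $j$ to be the sink gives $\mathcal I\le Cp^2/r^3\le Cp^8\log^3p/m^9$.

In each case, (1) completes the proof. ∎

## C Proofs of Lemmas 4.2 and 4.3

### C.1 A backward martingale

Number the nodes in topological order and let $f_i=\mathbf 1\{i\in F\}$. A sample satisfies $X=(\mathrm{Id}-\Pi_FA)^{-1}(e_F+z_I)$. For fixed $v$, we therefore have
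$$v^{\mathsf T}X=w^{\mathsf T}(e_F+z_I),\qquad\text{where }w=v+A^{\mathsf T}\Pi_Fw.$$
By this recursion, $w_i$ depends only on $f_{i+1},\dots,f_p$.

For a fixed vector $u$, put $b=Au$ and $Z=\sum_i(f_i-q)w_ib_i$. The recursion gives $u^{\mathsf T}v=u^{\mathsf T}w-\sum_if_iw_ib_i$. Hence
$$u^{\mathsf T}v=u^{\mathsf T}w-q\,b^{\mathsf T}w-Z.\tag{5}$$
For $q<1$, the identity $(1-q)f_i=q(1-f_i)+(f_i-q)$ also gives
$$u^{\mathsf T}v=u^{\mathsf T}w-\frac q{1-q}\,b^{\mathsf T}w_I-\frac Z{1-q}.\tag{6}$$

The vector $w$ can be exponentially large, so we stop it. For $M>0$, put $\bar w_i=w_i\mathbf 1\{\sum_{i'\ge i}w_{i'}^2\le M^2\}$ and $\bar Z=\sum_i(f_i-q)\bar w_ib_i$. Then $|\bar w|\le M$, and $\bar Z=Z$ whenever $|w|\le M$. Summed from $i=p$ down to $1$, $\bar Z$ is a martingale. Hoeffding's lemma gives
$$\mathbb E\bar Z=0,\qquad\mathbb P\big(|\bar Z|>xM\|b\|_\infty\big)\le2e^{-2x^2}.\tag{7}$$

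### C.2 Proof of Lemma 4.2

Let $v_\ell=1$ and let $u$ be the $\ell$th basis vector, so that $\|b\|_\infty\le A_{\max}$. Take $M^{-1}=4A_{\max}(1+q\sqrt p)$. If $|w|\le M$, then (5) gives $1\le\frac14+|\bar Z|$. By (7), this has probability at most $2e^{-8}$.

Applying (PZ) given $F$, and using homogeneity, we obtain for every $v\neq0$
$$\mathbb P\big((v^{\mathsf T}X)^2>c\|v\|_\infty^2/(1+q^2p)\big)\ge1/13.\tag{8}$$
By (VC), with probability at least $1/2$, all these events have empirical frequency at least $1/26$. Then $v^{\mathsf T}Hv\ge\|v\|_\infty^2/\kappa$ for all $v$. ∎

### C.3 Proof of Lemma 4.3

Put $\rho^2=1+q^2\nu^2$ and $M=1/q$.

**Step 1: every $v$ with $|v_K|=\rho$ satisfies $\mathbb E\min\{(v^{\mathsf T}X)^2,M^2\}\ge c$.**

Define $V=|w|^2+|\widetilde A_K^{\mathsf T}w_I|^2/\nu^2$, a function of $F$, and condition on $F$. Under sign values, (PZ) gives $(v^{\mathsf T}X)^2\ge c|w|^2$ with probability at least $1/12$.

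Under unclipped mimic values, $v^{\mathsf T}X$ is a centered Gaussian whose variance is at least the second term of $V$. Its square exceeds that term with probability at least $0.3$. Clipping occurs with probability at most $2p^{-7}$. Hence $\mathbb P((v^{\mathsf T}X)^2\ge cV\mid F)\ge1/24$, and it suffices to bound $\omega=\mathbb E\min\{V,M^2\}$ from below.

Take $u=v_K/\rho$. Then $u^{\mathsf T}v=\rho$ and $\|b\|_\infty\le A_{\max}\sqrt{|K|}=\nu/(4\sqrt{\log p})$. Since $\|A_K-\widetilde A_K\|_{\mathrm F}\le\sqrt{|K|}\le\nu$, we have $|b^{\mathsf T}w_I|\le2\nu\sqrt V$. Thus (6) reads
$$\rho=Y-Z/(1-q),\qquad\text{with }|Y|\le(1+4q\nu)\sqrt V\le5\rho\sqrt V.$$

Let $\mathcal G=\{V\le M^2\}$. Then $\mathbb P(\mathcal G^c)\le\omega q^2$, and $Z=\bar Z$ on $\mathcal G$. We use $\mathbb E\bar Z=0$ and integrate the tail in (7) beyond $x=\sqrt{\log p}$:
$$\big|\mathbb E[\bar Z\mathbf 1_{\mathcal G}]\big|=\big|\mathbb E[\bar Z\mathbf 1_{\mathcal G^c}]\big|\le M\|b\|_\infty\big(\omega q^2\sqrt{\log p}+p^{-2}\big)\le\frac\rho4\Big(\omega+\frac1{16}\Big).$$
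The last step uses $q\nu\le\rho$ and $qp\ge4$. Now integrate the identity for $\rho$ over $\mathcal G$ and divide by $\rho$:
$$1-\omega/4\le5\sqrt\omega+\omega/2+1/32.$$
This forces $\omega\ge1/50$.

**Step 2: every subspace $\mathcal S$ of dimension $R=\lceil4qp\rceil$ contains a unit vector $v$ with $\mathbb P((v^{\mathsf T}X)^2\ge1/8)\ge1/576$.**

With probability at least $1/4$, the values are signs and $|F|\le R/2$. The vectors of $\mathcal S$ that vanish on $F$ then form a subspace of dimension at least $R/2$. On that subspace, $X$ and $z$ have the same projection. By (PZ), the projection of $X$ onto $\mathcal S$ therefore has squared norm at least $R/4$ with overall probability at least $1/48$.

For such an $X$ and a uniform unit vector $v\in\mathcal S$, (PZ) gives $(v^{\mathsf T}X)^2\ge1/8$ with probability at least $1/12$. Averaging over $v$ proves the claim.

**Step 3: the Gram matrix.** By (VC), with probability at least $15/16$, all events $\{(v^{\mathsf T}X)^2>x\}$ satisfy $\widehat P\ge P/2-c'q^2$. The constant $c'$ can be made arbitrarily small by enlarging the constant in $n_0$. This has three consequences.

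- By (8), $H$ is invertible.
- Integrating over $x\in[0,M^2]$ and using Step 1 gives $H\succeq c\,\Pi_K/\rho^2$.
- By Step 2, fewer than $R$ eigenvalues of $H$ lie below $c$.

Let $Q$ be the $K\times K$ block of $H^{-1}$. The second fact gives $\|Q\|\le C\rho^2$. By the third fact and interlacing, at most $4qp$ eigenvalues of $Q$ exceed $C$. Therefore
$$\operatorname{tr}Q\le C|K|+C\min\{4qp,|K|\}(1+q^2\nu^2)\le C|K|\,q^3p\log p.$$

Choose $\kappa$ so that the right side equals $\kappa|K|/16$. Then at most $|K|/16$ columns have $Q_{\ell\ell}>\kappa$. The inequality $Q_{\ell\ell}\le\kappa$ is equivalent to $H\succeq\Pi_\ell/\kappa$. Its failure probability, averaged over $\ell\in K$, is thus at most $1/16+1/16$. So at most a quarter of the columns fail with probability above $1/2$. ∎

## D Proof of Theorem 5.1

Fix a phase whose order is valid, and a node $j$. Condition on the earlier history, on all actions of Step 3, and on the values of the predecessors of $j$ in that step. The noises of $j$ remain independent Gaussians, because no predecessor descends from $j$.

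If $G_j\succeq\Lambda\Pi_\ell$, the $\ell$th least-squares coefficient is unique. Its error is a centered Gaussian with variance at most $\sigma_{\max}^2/\Lambda$. Hence
$$\mathbb P\big(G_j\succeq\Lambda\Pi_\ell,\ |\widehat A_{j\ell}-A_{j\ell}|\ge x\big)\le2\exp\big(-x^2\Lambda/(2\sigma_{\max}^2)\big).\tag{9}$$

Take $x=\epsilon$ and sum over pairs. Including the ordering step, phase $t$ stores an entry with error at least $\epsilon$ with probability at most $2\delta_t$. Also $\sum_t2\delta_t\le\delta$.

If all errors are below $\epsilon\le\beta/2$, thresholding returns the true DAG and changes only entries whose true value is zero. Termination follows from Theorem 5.2, whose proof does not use Theorem 5.1.

Phase lengths are deterministic, and target sets never depend on the data. In the fixed version, all values are independent signs. This gives the stated class memberships. The computations consist of regressions, sorting and tests of positive semidefiniteness, which take polynomial time. ∎

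## E Proof of Theorem 5.2

**Lemma E.1.** Suppose the order is valid and the design satisfies $\mathbb P(H\succeq\Pi_\ell/\kappa)\ge1/2$ for every $\ell\in K'$. Then Collect certifies all of $K'$ with probability at least $0.9$.

*Proof.* If $q=1$, no batch is replaced. Otherwise $qp\ge\max\{2m,\sqrt p\}$, so a target set is too large with probability at most $e^{-\sqrt p/8}$. Batches have polynomial size, so for $p\ge p_0$ a batch is replaced with probability at most $0.01$. Before replacement, a given node $j$ is free in fewer than $n_0$ rounds of a batch with probability at most $0.01$.

The values of the predecessors of $j$ are independent of $f_j$. In the first $n_0$ rounds with $j$ free, their Gram matrix therefore has the law of a principal submatrix of $n_0H$. For $\ell\in K'$ preceding $j$, each batch thus contributes at least $(n_0/\kappa)\Pi_\ell$ to $G_j$ with probability at least $1/3$.

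By Hoeffding's inequality, fewer than $B/6$ batches do so with probability at most $e^{-B/18}\le1/(10p^2)$. Since $Bn_0/(6\kappa)\ge\Lambda$, a union bound over pairs finishes the proof. ∎

**Number of phases.** Condition on the past. In the fixed version, Proposition 4.1 and Lemmas 4.2 and E.1 show that a phase empties $K$ with probability at least $1/2$. The number $T$ of phases then satisfies $\mathbb ET^2\le C$.

In MIMIC, the order is valid with probability at least $3/4$. Given this, Lemmas 4.2 and E.1, together with (9) applied to Step 2 at $x=p^{-1/2}$, give $\|\widetilde A-A\|_{\max}\le p^{-1/2}$ with probability at least $0.8$. Given both events, Lemmas 4.3 and E.1 remove at least half of $K$ with probability at least $0.9$.

Each phase therefore halves $K$ with probability at least $1/2$. It follows that $\mathbb ET\le C\log p$ and $\mathbb ET^2\le C\log^2p$.

**Length of a phase.** Collect uses at most $C(\kappa\Lambda+n_0\log p)/q$ samples. We substitute the parameters of Lemmas 4.2 and 4.3 and add the cost of ordering, using $\beta\ge2\epsilon$. Phase $t$ then has length at most $a(\log(p/\delta)+\log t)+a'$. For the fixed version,
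$$a=C\,\frac{p^{1/2}+m}{\epsilon^2},\qquad a'=\frac{Cp^2\log p}{p^{1/2}+m}.$$
For MIMIC, whose pilot costs at most $Cp^2\log p$ samples,
$$a=C\,\frac{(p^{1/3}+m^2/p)\log p}{\epsilon^2},\qquad a'=Cp^2\log^2p.$$
Summing over phases gives
$$\mathbb E\tau\le\big(a\log(p/\delta)+a'\big)\,\mathbb ET+a\,\mathbb ET^2,$$
which yields both bounds. ∎
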